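# A Classification of a Family of Graph Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many distances between graphs have the form $d_S(A,B)=\min_{P\in S}\|AP-PB\|$. Bento and Ioannidis gave conditions on the set $S$ and on the norm that make $d_S$ a pseudometric, and asked whether these conditions are necessary. We answer this question over weighted directed graphs. For every compact set and every norm, $d_S$ is a nonzero pseudometric if and only if $S$ is, up to scaling, a group of isometries of the norm. For convex sets, we determine exactly when $d_S$ vanishes on the diagonal and satisfies the triangle inequality. Here the known conditions are not necessary, and we obtain new tractable pseudometrics on undirected graphs. We also classify the pseudometrics that admit node attributes. Finally, we show that every nonzero isomorphism-invariant pseudometric $d_S$ on weighted directed graphs is NP-hard to compute, whatever the norm.

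## 1 Introduction

Algorithms for clustering and searching a collection of graphs often need a distance that obeys the triangle inequality. A natural choice is the *chemical distance* $\min_P\|AP-PB\|_F$, where $A,B$ are adjacency matrices and $P$ ranges over the permutation matrices $\mathbb P^n$. Since this is hard to compute, Bento and Ioannidis [1] studied the family

$$d_S(A,B)=\min_{P\in S}\|AP-PB\|,\tag{1}$$

with $S\subset\mathbb R^{n\times n}$ compact. They proved the triangle inequality whenever $S$ is closed under multiplication and its elements are contractions. This gives pseudometrics on $\mathbb R^{n\times n}$ for $\mathbb P^n$ under entry-wise and operator $p$-norms, and for the orthogonal group $\mathbb O^n$ when $p=2$. The convex set $\mathbb W^n$ of doubly stochastic matrices gives a tractable distance that lacks only symmetry, which is restored by symmetrizing or, for entry-wise norms, by restricting to undirected graphs.

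These results do not say which other sets or norms would work, and [1] closes by asking whether its conditions are necessary. The difficulty is that (1) sees a matrix $P$ only where $P$ is a minimizer. A failure of contractivity, or of closure under multiplication, could therefore go unnoticed.

**Contributions.** We replace the sufficient conditions of [1] by necessary and sufficient ones, with no assumption on the norm.

- For any compact $S$ with $0\notin S$, $d_S$ is a pseudometric on $\mathbb R^{n\times n}$ exactly when $S$ is, up to scaling, a compact group of isometries (Theorem 1).
- If $S$ is also convex, $d_S$ satisfies all pseudometric axioms other than symmetry exactly when $S$ is a contractive monoid rescaled by a concave, monotone weight (Theorem 2). The conditions of [1] correspond to constant weights. Other weights give new tractable pseudometrics on undirected graphs (Corollary 2).
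- With node attributes, the only pseudometrics come from groups of permutations (Theorem 3).
- Every nonzero isomorphism-invariant pseudometric (1) on $\mathbb R^{n\times n}$ is NP-hard to compute (Theorem 4).

**Related Work.** The journal version [2] of [1] also gives sufficient conditions, as do the extension to several graphs by Safavi and Bento [3] and the mismatch norms of Gervens and Grohe [4]. Chung et al. [5] prove the pseudometric property for a convex relaxation on metric measure spaces. Grohe [6] surveys the area. We know of no earlier converse for (1). Our sufficiency proofs use the composition argument of [1].

Hardness has been established case by case. For permutations, it is known for the Frobenius norm [7] and for entry-wise, operator and cut norms [4]; the authors of [4] report that they first sought a result covering general norms. Optimal transport variants are treated in [8]. The trace problem behind $d_{\mathbb O^n}$ under the Frobenius norm was recently shown to be strongly NP-hard for non-symmetric inputs [9]. That work, like our reduction, splits matrices into symmetric and skew-symmetric parts. Theorem 4 covers all sets and norms at once. It uses directed graphs with signed weights, so it does not imply the results of [4, 7] for simple graphs.

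## 2 Notation and Preliminaries

**Graphs.** We fix $n\ge2$. Weighted directed graphs are matrices in $\mathbb R^{n\times n}$, and undirected ones form the set $\mathbb S^n$ of symmetric matrices. We call $d_S$ *isomorphism-invariant* if $d_S(A,P^\top AP)=0$ for all $A$ and all $P\in\mathbb P^n$.

**Matrix Norms.** Throughout, $\|\cdot\|$ is any norm on the vector space $\mathbb R^{n\times n}$. Its dual is $\|Y\|_*=\max_{\|X\|\le1}\operatorname{tr}(YX)$. The functions

$$l(P)=\max_{\|X\|=1}\|PX\|,\qquad r(P)=\max_{\|X\|=1}\|XP\|$$

are submultiplicative norms, so both are at least the spectral radius $\rho(P)$. A set is *contractive* if $l,r\le1$ on it. It is *isometric* if $\|PX\|=\|XP\|=\|X\|$ for all its elements $P$ and all $X$. A contractive group is isometric.

**Metrics.** A *hemimetric* is a function $d\ge0$ with $d(x,x)=0$ and $d(x,z)\le d(x,y)+d(y,z)$. A *pseudometric* is a symmetric hemimetric. Unless we say otherwise, the domain is $\mathbb R^{n\times n}$.

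**Admissible Sets.** If $0\in S$, then $d_S\equiv0$. We call $S$ *admissible* if it is nonempty, compact and does not contain $0$. Let $m$ and $m'$ be the least and greatest norms of its elements. On the closed cone $\mathbb RS=\{tP:t\in\mathbb R,P\in S\}$ we define

$$\mu_S(R)=\max\{|t|:R\in tS\}.$$

This function is upper semicontinuous, by compactness. For $0\neq R\in\mathbb RS$,

$$\frac{\|R\|}{m'}\le\mu_S(R)\le\frac{\|R\|}{m},\qquad d_S(A,B)\le\frac{\|AR-RB\|}{\mu_S(R)}.\tag{2}$$

Note that $d_S$ is continuous and that $d_S(\alpha I,\beta I)=m|\alpha-\beta|$.

We write $A\to B$ if $d_S(A,B)=0$, that is, if $AR=RB$ for some nonzero $R\in\mathbb RS$. For a hemimetric, $A'\to A$ and $B\to B'$ imply $d_S(A',B')\le d_S(A,B)$. In particular, $\to$ is transitive.

## 3 A Classification of Graph Metrics

We begin with pseudometrics. No algebraic structure is assumed of $S$, and its elements are not assumed to be invertible.

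**Theorem 1.** *Let $S$ be admissible. Then $d_S$ is a pseudometric on $\mathbb R^{n\times n}$ if and only if there are $c>0$ and a compact isometric group $G\subset GL_n(\mathbb R)$ such that*

$$cG\subseteq S\cup(-S)\subseteq\{tg:t\ge c,\ g\in G\}.$$

*In that case $d_S=c\,d_G$.*

Thus the conditions of [1] are necessary for a pseudometric, up to a common scale, signs, and redundant multiples of elements.

Convex sets behave differently. We call $(M,\mu)$ a *weighted monoid* if:

- $M$ is admissible, convex, contractive, closed under multiplication, and contains $I$;
- $\mu:M\to(0,\infty)$ is concave and upper semicontinuous, and $\mu(PQ)\ge\max\{\mu(P),\mu(Q)\}$ for all $P,Q\in M$.

**Theorem 2.** *Let $S$ be admissible and convex. Then $d_S$ is a hemimetric on $\mathbb R^{n\times n}$ if and only if, after possibly replacing $S$ by $-S$, there is a weighted monoid $(M,\mu)$ such that*

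$$\{P/\mu(P):P\in M\}\subseteq S\subseteq\{tP/\mu(P):t\ge1,\ P\in M\}.$$

*One may take $M=\{P\in\mathbb R_+S:\rho(P)=1\}$, and*

$$d_S(A,B)=\min_{P\in M}\frac{\|AP-PB\|}{\mu(P)}.\tag{3}$$

Every weighted monoid occurs. Indeed, the set $S=\{tP:P\in M,\ 1/\mu(P)\le t\le1/\mu(I)\}$ is compact by semicontinuity and convex by concavity. So (3) is always a convex program.

The two theorems identify all norms that work for the three sets of [1]. The corollaries below are proved in Appendix B.

**Corollary 1.** *The following are equivalent: $d_{\mathbb P^n}$ is a pseudometric; $d_{\mathbb W^n}$ is a hemimetric; $\mathbb P^n$ is isometric. Moreover, $d_{\mathbb O^n}$ is a pseudometric if and only if the norm depends only on singular values.*

Nonconstant weights produce distances that the conditions of [1] miss.

**Corollary 2.** *Suppose $\mathbb P^n$ is isometric. Let $\mu:\mathbb W^n\to(0,\infty)$ be continuous, concave, and invariant under row permutations and under column permutations. Let $d_\mu$ denote (3) with $M=\mathbb W^n$.*

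*(a) $d_\mu$ is a hemimetric on $\mathbb R^{n\times n}$. If $\mu$ and the norm are transpose invariant, it is a pseudometric on $\mathbb S^n$.*

*(b) Fix the Frobenius norm and $\mu(P)=1+\lambda(n-\|P\|_F^2)$ with $\lambda>0$. Then $d_\mu$ is given by a second-order cone program. Even on $\mathbb S^n$, it is not a multiple of $d_{S'}$ for any compact $S'$ that contains $I$ and is closed under multiplication.*

**Equivalence Classes.** By Theorem 1, the classes of a pseudometric $d_S$ are the conjugation orbits of a compact group. In the convex case, no isomorphism-invariant choice of $S$ separates more pairs of graphs than $\mathbb W^n$ does.

**Corollary 3.** *Let $n\ge3$, and let $S$ be admissible and convex. If $d_S$ is an isomorphism-invariant hemimetric, then $\mathbb W^n\subseteq M$ in Theorem 2, and $d_S\le d_{\mathbb W^n}/\mu(I)$.*

### 3.1 Proof of Theorems 1 and 2

Sufficiency follows, as in [1], from the identity

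$$APQ-PQC=(AP-PB)Q+P(BQ-QC).$$

For a weighted monoid, it gives

$$\frac{\|APQ-PQC\|}{\mu(PQ)}\le\frac{\|AP-PB\|}{\mu(P)}+\frac{\|BQ-QC\|}{\mu(Q)}.$$

The same holds for an isometric group, with $\mu\equiv1$. In both cases $P=I$ gives $d_S(A,A)=0$. For a group, symmetry follows from $g^{-1}(Ag-gB)g^{-1}=g^{-1}A-Bg^{-1}$.

For necessity, we show that a given matrix can be made nearly optimal in (1) while its residual is prescribed. Call an invertible $R\in\mathbb RS$ *tight* if, for every $X$,

$$\sup\{d_S(A,C):AR-RC=X\}=\|X\|/\mu_S(R).$$

By (2), only "$\ge$" needs checking. In the following lemmas, which are proved in Appendix A, $S$ is admissible and $d_S$ is a hemimetric.

**Lemma 1.** *If $P,Q\in\mathbb RS$ are invertible and $PQ\in\mathbb RS$ is tight, then*

$$\mu_S(PQ)\ge\mu_S(P)\,r(Q),\qquad\mu_S(PQ)\ge l(P)\,\mu_S(Q).\tag{4}$$

The next lemma is the only place where symmetry is used.

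**Lemma 2.** *If $d_S$ is symmetric, then $S\subset GL_n(\mathbb R)$.*

Define

$$G=\{g:|\det g|=1,\ A\to g^{-1}Ag\text{ for all }A\}.\tag{5}$$

Call a matrix *rigid* if the only elements of $G$ that commute with it are $\pm I$.

**Lemma 3.** *If $S\subset GL_n(\mathbb R)$, then $G$ is a compact group containing $-I$, rigid matrices are dense, and $\mathbb RS=\mathbb RG$.*

**Lemma 4.** *If $S\subset GL_n(\mathbb R)$, then every element of $G$ is tight.*

Suppose $d_S$ is a pseudometric. By Lemmas 1–4, inequalities (4) hold on $G$. Hence $\mu_S(g^k)\ge\mu_S(I)r(g)^k$ for all $k$. As $\mu_S$ is bounded on $G$, we get $r(g)\le1$, and similarly $l(g)\le1$. So $G$ is isometric.

Now (4) gives $\mu_S(gh)\ge\mu_S(g)$ for all $g,h\in G$, so $\mu_S$ equals a constant $1/c$ on $G$. Together with $\mathbb RS=\mathbb RG$, this gives the two inclusions of Theorem 1.

We turn to convex sets.

**Lemma 5.** *Let $S$ be convex and $R$ invertible. If $A\to R^{-1}AR$ for all $A$, then $R\in\mathbb RS$.*

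In particular $I\in\mathbb RS$. After changing the sign of $S$ if needed, $I$ lies in $K=\mathbb R_+S$. This is a closed convex cone with $K\cap(-K)=\{0\}$. Convexity gives $\mu_S(P+Q)\ge\mu_S(P)+\mu_S(Q)$ on $K$. The last three lemmas refer to this setting.

**Lemma 6.** *The set $K\setminus\{0\}$ is closed under multiplication.*

**Lemma 7.** *The span of $K$ is a proper subalgebra of $\mathbb R^{n\times n}$.*

**Lemma 8.** *Every invertible element of $K$ is tight.*

Thus (4) holds for invertible $P,Q\in K$. It extends to all of $K$: apply it to $P+\varepsilon I$ and $Q+\varepsilon I$, and use superadditivity on the right and upper semicontinuity on the left. Consequently,

$$\mu_S(Q_1\cdots Q_k)\ge\mu_S(I)\,r(Q_1)\cdots r(Q_k)\qquad(Q_i\in K).\tag{6}$$

By (2) and Gelfand's formula, $\rho(Q)=\lim_k\mu_S(Q^k)^{1/k}$ on $K$. So (6) gives $\rho\ge r$, and hence $\rho=r$ on $K$. Similarly $\rho=l$ on $K$.

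Applying (6) to $(PQ)^k$ gives $\rho(PQ)\ge r(P)r(Q)$. Applying it to each word in the expansion of $(P+Q)^k$, and summing by superadditivity, gives $\rho(P+Q)\ge r(P)+r(Q)$. The reverse inequalities hold because $r$ is a submultiplicative norm. Therefore $\rho$ is additive and multiplicative on $K$.

It follows that $M=\{P\in K:\rho(P)=1\}$ is admissible, convex, contractive and closed under multiplication, and contains $I$. By (4), the pair $(M,\mu_S|_M)$ is a weighted monoid. Since $K=\mathbb R_+M$, the inclusions of Theorem 2 follow from the definition of $\mu_S$. ∎

## 4 Incorporating Metric Embeddings

Following [1], node attributes are given by a map $\psi:[n]\to\tilde\Omega$ into a metric space $(\tilde\Omega,\tilde d)$. With $D_{\psi,\psi'}=[\tilde d(\psi(u),\psi'(v))]_{u,v}$, the distance becomes

$$\hat d_S\big((A,\psi),(B,\psi')\big)=\min_{P\in S}\big[\|AP-PB\|+\operatorname{tr}(P^\top D_{\psi,\psi'})\big].$$

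Bento and Ioannidis show that this is a pseudometric for $\mathbb P^n$, and remark that it is not one for $\mathbb O^n$. In Appendix C we prove that permutations are the only option.

**Theorem 3.** *Let $S$ be admissible, and let $\tilde d$ be a real-valued metric on a set with at least two points. Then $\hat d_S$ is a pseudometric on the set of all pairs $(A,\psi)$ with $A\in\mathbb R^{n\times n}$ if and only if*

$$cH\subseteq S\subseteq\{th:t\ge c,\ h\in H\}$$

*for some $c>0$ and some isometric subgroup $H$ of $\mathbb P^n$.*

## 5 Tractability over Directed Graphs

Theorem 1 provides enough structure for one reduction to handle the whole family.

**Theorem 4.** *For each $n$, fix an admissible set $S_n$ and a norm such that $d_{S_n}$ is an isomorphism-invariant pseudometric on $\mathbb R^{n\times n}$. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $d_{S_n}(A,B)$ for rational $A,B$ within a factor $1\pm\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

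The proof is in Appendix D. The reduction knows neither the set nor the norm. It first queries the distance to measure how the norm grows, and then encodes either a cut problem or a coloring problem.

The symmetrization $d_{\mathbb W^n}(A,B)+d_{\mathbb W^n}(B,A)$ used in [1] is tractable for the usual norms. Theorem 4 shows that some such departure from the form (1) is needed for directed graphs.

## 6 Conclusion

Over weighted directed graphs, the conditions of Bento and Ioannidis are necessary for a pseudometric, up to scaling. For convex hemimetrics they are not, and concave monotone weights account for the whole difference. We have not classified the sets that give a pseudometric only on $\mathbb S^n$, nor the hemimetrics given by non-convex sets with singular elements.

## A Proof of Lemmas 1–8

In this appendix we write $d=d_S$ and $\mu=\mu_S$.

### A.1 Proof of Lemma 1

Let $R=PQ$. Suppose $AR-RC=XQ$, and put $B=QCQ^{-1}$. Then $B\to C$ and $AP-PB=X$, so $d(A,C)\le d(A,B)\le\|X\|/\mu(P)$. Tightness gives $\|XQ\|/\mu(R)\le\|X\|/\mu(P)$, which is the first inequality.

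Now suppose $AR-RC=PX$, and put $B=P^{-1}AP$. Then $A\to B$ and $BQ-QC=X$. In the same way, $\|PX\|/\mu(R)\le\|X\|/\mu(Q)$. ∎

### A.2 Proof of Lemma 2

Let $k\ge1$ be the least rank of an element of $S$, and suppose $k<n$. Write such an element as $P=U\operatorname{diag}(I_k,0)V^{-1}$, and set

$$A_0=Ue_1e_n^\top U^{-1},\quad A=Ue_1e_1^\top U^{-1},\quad B=V\operatorname{diag}(1,0_{k-1},I_{n-k})V^{-1}.$$

Since $A_0P=0$, we have $A_0\to0$. By symmetry, $QA_0=0$ for some $Q\in S$. Then $QA=0$, so $0\to A$. Also $AP=PB$, so $A\to B$.

Hence $0\to B$, that is, $Q'B=0$ for some $Q'\in S$. But $B$ has rank $n-k+1$, so $Q'$ has rank at most $k-1$, a contradiction. ∎

### A.3 Proof of Lemma 3

The set $G$ is closed because $d$ is continuous, and closed under multiplication because $\to$ is transitive. It contains $\pm I$ and $P/|\det P|^{1/n}$ for each $P\in S$. Thus $S\subseteq\mathbb RG$.

Let $\kappa=\max_{P\in S}\|P\|_2\|P^{-1}\|_2$, where $\|\cdot\|_2$ is the spectral norm. For $g\in G$ and any $A$, there is $P\in S$ with $g^{-1}Ag=P^{-1}AP$. Hence $\|g^{-1}Ag\|_2\le\kappa\|A\|_2$. Maximizing over $A$ of rank one gives $\|g\|_2\|g^{-1}\|_2\le\kappa$. As $|\det g|=1$, we get $\|g\|_2\le\kappa$, so $G$ is compact. If a subsequence $g^{k_j}$ converges, then $g^{k_{j+1}-k_j-1}$ tends to $g^{-1}$. So $G$ is a group.

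By averaging, $G$ preserves an inner product. Work in a basis that is orthonormal for it. An element of $G$ that commutes with $T$ then commutes with the symmetric and skew-symmetric parts of $T$. For a dense set of $T$, the symmetric part has simple spectrum, and in its eigenbasis all off-diagonal entries of the skew-symmetric part are nonzero. An orthogonal matrix commuting with the first part is a diagonal sign matrix in that eigenbasis. Commuting with the second makes all signs equal. So these $T$ are rigid.

Finally, let $g\in G$ and let $T$ be rigid. Some $P\in S$ satisfies $P^{-1}TP=g^{-1}Tg$. Then $Pg^{-1}\in\mathbb RG$ commutes with $T$, so it is scalar. Hence $g\in\mathbb RS$. ∎

### A.4 Proof of Lemma 4

Fix $h\in G$ and $X$. Choose $Y$ with $\|Y\|_*\le1$ such that $T=hY$ is rigid. Put

$$A_t=tT+Xh^{-1},\qquad C_t=t\,h^{-1}Th,$$

so that $A_th-hC_t=X$. Let $P_t\in S$ attain $d(A_t,C_t)$, and let $Z_t=A_tP_t-P_tC_t$. By (2), $Z_t$ is bounded as $t\to\infty$. With $T_t=P_th^{-1}ThP_t^{-1}$, we have

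$$Z_tP_t^{-1}=Xh^{-1}+t(T-T_t).\tag{7}$$

Thus $T-T_t=O(1/t)$. Since $T_t$ is similar to $T$,

$$\operatorname{tr}\big(T(T-T_t)\big)=\tfrac12\operatorname{tr}\big((T-T_t)^2\big)=O(t^{-2}).$$

Pass to a subsequence along which $P_t$ tends to some $P\in S$ and $Z_t$ tends to some $Z$. Then $Ph^{-1}\in\mathbb RG$ commutes with $T$, so $P=sh$ with $|s|\ge1/\mu(h)$.

Multiply (7) by $T$, take traces and pass to the limit. This gives $\operatorname{tr}(YZ)=s\operatorname{tr}(YX)$. Along the subsequence, therefore,

$$\lim d(A_t,C_t)=\|Z\|\ge|\operatorname{tr}(YX)|/\mu(h).$$

By Lemma 3, the allowed $Y$ are dense in the dual unit ball. Taking the supremum over them proves tightness. ∎

### A.5 Proof of Lemma 5

By assumption, every matrix $A$ commutes with some element of the compact convex set $SR^{-1}$. Suppose this set misses the line $\mathbb RI$. Separation gives $Z$ with $\operatorname{tr}Z=0$ and $\operatorname{tr}(ZH)>0$ for all $H\in SR^{-1}$.

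Every real matrix of trace zero is a commutator of real matrices [10], so $Z=AY-YA$ for some $A,Y$. But then $\operatorname{tr}(ZH)=\operatorname{tr}(Y(HA-AH))$ vanishes when $H$ commutes with $A$, a contradiction. So $SR^{-1}$ contains a scalar matrix, which is nonzero because $0\notin S$. ∎

### A.6 Proof of Lemma 6

Let $P,Q\in K\setminus\{0\}$. If both are invertible, then $A\to P^{-1}AP\to(PQ)^{-1}APQ$ for all $A$. Lemma 5 gives $PQ\in K\cup(-K)$. Replacing $P,Q$ by $P+\varepsilon I,Q+\varepsilon I$ and taking limits extends this to all $P,Q$.

Suppose $PQ=0$, and let $A$ be a projection onto the image of $Q$. Then $PA=0$ and $AQ=Q$, so $0\to A\to I$. This contradicts $d(0,I)=m>0$.

Multiplication therefore maps the connected set $(K\setminus\{0\})^2$ into the union of the two separated sets $\pm K\setminus\{0\}$. Since $I\cdot I\in K$, its image lies in $K\setminus\{0\}$. ∎

### A.7 Proof of Lemma 7

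The span is an algebra by Lemma 6. Suppose it is all of $\mathbb R^{n\times n}$, so that $K$ has nonempty interior. We find many rank-one elements in $K$, and derive an impossible identity for their weights.

*Rank-one elements.* Choose $P_0\in K$ with $n$ distinct complex eigenvalues, and a linear functional $f$ that is positive on $S$. By Lemma 6, $X\mapsto P_0X/f(P_0X)$ maps the compact convex set $\{X\in K:f(X)=1\}$ continuously to itself. Brouwer's theorem gives a fixed point. Its columns lie in one eigenspace of $P_0$, so it has the form $v_0w_0^\top$.

The sets $V=(\operatorname{int}K)v_0$ and $W=(\operatorname{int}K)^\top w_0$ are nonempty and open. By Lemma 6, $vw^\top\in K\setminus\{0\}$ for all $v\in V$ and $w\in W$. For nonzero $P\in K$, the product $(vw^\top)P(vw^\top)=(w^\top Pv)vw^\top$ also lies in $K\setminus\{0\}$. Hence $w^\top Pv>0$, and in particular $w^\top v>0$. Using the matrices $vw^\top$ in (2) gives, for $v\in V$ and $w\in W$,

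$$w^\top A=\alpha w^\top\ \Longrightarrow\ \alpha I\to A,\qquad Av=\alpha v\ \Longrightarrow\ A\to\alpha I.\tag{8}$$

*An upper bound on $\mu$.* Fix $v\in V$, $w\in W$, an invertible $P\in K$ and any $X$. Let $\alpha=w^\top Xv/w^\top Pv$, and split $X-\alpha P=X_1+X_2$ with $X_1=(X-\alpha P)vv^\top/v^\top v$. Then $w^\top X_1=0$ and $X_2v=0$.

The matrices $A=\alpha I+X_1P^{-1}$ and $B=-P^{-1}X_2$ satisfy $AP-PB=X$. By (8), $\alpha I\to A$ and $B\to0$. Hence $m|\alpha|\le d(A,B)\le\|X\|/\mu(P)$. Maximizing over $\|X\|\le1$ gives

$$m\,\mu(P)\,\|vw^\top\|_*\le w^\top Pv.\tag{9}$$

Since $\mu(P)\le\mu(P+\varepsilon I)$, this holds for singular $P\in K$ too.

*Equality at rank one.* Take $v,v'\in V$ and $w,w'\in W$, and define the projections

$$A_0=I-\frac{v'w^\top}{w^\top v'},\qquad B_0=I-\frac{vw'^\top}{w'^\top v}.$$

By (8), $I+tA_0\to I$ and $0\to-tB_0$, so $d(I+tA_0,-tB_0)\le m$. Thus there is $P_t\in S$ for which $Z_t=P_t+t(A_0P_t+P_tB_0)$ has norm at most $m$. As $w^\top A_0=0$ and $B_0v=0$,

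$$w^\top P_tv=w^\top Z_tv\le m\|vw^\top\|_*.$$

Let $P\in S$ be a limit point of $P_t$ as $t\to\infty$. Then $A_0P+PB_0=0$. Multiplying by $A_0$ on the left and $B_0$ on the right gives $A_0PB_0=0$, and hence $A_0P=PB_0=0$. So $P=v'w'^\top/s$ with $0<s\le\mu(v'w'^\top)$. Passing to the limit in the last display gives the reverse of (9) at $v'w'^\top$. Therefore

$$(w^\top v')(w'^\top v)=m\,\mu(v'w'^\top)\,\|vw^\top\|_*.$$

Fix $v$ and $w'$. The identity expresses $w^\top v'$, on $W\times V$, as a function of $w$ times a function of $v'$. Choose bases $w_1,\dots,w_n\in W$ and $v'_1,\dots,v'_n\in V$. The matrix $[w_i^\top v'_j]$ is then both invertible and of rank one, which is impossible for $n\ge2$. ∎

### A.8 Proof of Lemma 8

Let $\mathcal A$ be the span of $K$. Call $T$ *generic* if the only elements of $\mathcal A$ that commute with $T$ are scalar. We first show that generic matrices are dense.

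By Burnside's theorem [11], a proper subalgebra of $\mathbb C^{n\times n}$ has an invariant subspace of some dimension $0<k<n$. By Lemma 7, this applies to the complexification $\mathcal A_{\mathbb C}$. Choose a basis in which the subspace is the column space of $\binom{I_k}{J}$, where $J$ is the $(n-k)\times k$ all-ones matrix. Let $T_0$ be diagonal in this basis, with distinct entries.

An element of $\mathcal A_{\mathbb C}$ that commutes with $T_0$ is a diagonal matrix $\operatorname{diag}(D_1,D_2)$. Invariance gives $D_2J=JD_1$, so it is scalar. Hence the map $H\mapsto HT-TH$ on $\mathcal A_{\mathbb C}$ has rank $\dim\mathcal A-1$ at $T=T_0$. Some minor of that order is thus a nonzero polynomial in $T$. It is nonzero on a dense set of real $T$, and these are generic.

Now fix an invertible $R\in K$, a matrix $X$ and $\varepsilon>0$. The segment from $0$ to $R/(\mu(R)+\varepsilon)$ misses $S$. Separation gives a linear functional $f$ with

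$$f\ge1\text{ on }S,\qquad0<f(R)\le\mu(R)+\varepsilon.$$

Choose $Y$ with $\|Y\|_*\le1$ and $\operatorname{tr}(YX)\ge0$ such that $T=RY$ is generic. Put $\lambda=\operatorname{tr}(YX)/f(R)$.

The functional $H\mapsto\lambda f(HR)-\operatorname{tr}(YHX)$ on $\mathcal A$ vanishes at $I$. It therefore factors through $H\mapsto HT-TH$. So there is a matrix $A$ with

$$\operatorname{tr}\big(A(HT-TH)\big)+\operatorname{tr}(YHX)=\lambda f(HR)\qquad(H\in\mathcal A).$$

Let $C=R^{-1}(AR-X)$, so that $AR-RC=X$. Since $R^{-1}$ is a polynomial in $R$, every $P\in S$ equals $HR$ for some $H\in\mathcal A$. Then $AP-PC=(AH-HA)R+HX$, and

$$\|AP-PC\|\ge\operatorname{tr}\big(Y(AP-PC)\big)=\lambda f(P)\ge\frac{\operatorname{tr}(YX)}{\mu(R)+\varepsilon}.$$

This is a lower bound on $d(A,C)$. Take the supremum over the allowed $Y$ and let $\varepsilon$ tend to $0$. ∎

## B Proof of Corollaries 1–3

**Corollary 1.** Elements of a compact matrix group have determinant $\pm1$. For $S=\mathbb P^n$ or $S=\mathbb O^n$, the inclusions of Theorem 1 therefore force $S\subseteq G$, so $S$ is isometric. For $S=\mathbb W^n$, Theorem 2 gives $M=\mathbb W^n$. Then $\mathbb P^n$ is contractive, hence isometric.

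The converses follow from the same theorems, since the convex hull of a contractive set is contractive and $\mathbb W^n=\operatorname{conv}\mathbb P^n$. Finally, $\mathbb O^n$ is isometric exactly when the norm depends only on singular values. ∎

**Corollary 2.** (a) Write $Q\in\mathbb W^n$ as a convex combination of permutation matrices. Concavity and invariance give $\mu(PQ)\ge\mu(P)$ and $\mu(QP)\ge\mu(P)$. So $(\mathbb W^n,\mu)$ is a weighted monoid. Symmetry on $\mathbb S^n$ follows from $(AP-PB)^\top=P^\top A-BP^\top$.

(b) The set $S$ described after Theorem 2 consists of the entry-wise nonnegative $X$ such that, for some $t\in[1/(1+\lambda n),1]$,

$$X\mathbf 1=X^\top\mathbf 1=t\mathbf 1,\qquad\lambda\|X\|_F^2\le t\big((1+\lambda n)t-1\big).$$

The last condition is a rotated second-order cone constraint.

Suppose $d_\mu=c\,d_{S'}$ on $\mathbb S^n$. Since $d_\mu(I,0)>0$, we have $0\notin S'$. No element of $S'$ can then have powers tending to $0$. Hence $\|P\|_F\ge\rho(P)\ge1$ on $S'$, and $d_{S'}(I,0)\ge1$. On the other hand, $P=\mathbf 1\mathbf 1^\top/n$ gives $d_\mu(I,0)\le1/(1+\lambda(n-1))$. So $c<1$.

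Now let $B=\operatorname{diag}(1,\dots,n)$, and let $P_t\in\mathbb W^n$ attain $d_\mu(tB+I,tB)$. The residual $t(BP_t-P_tB)+P_t$ stays bounded as $t\to\infty$, so $P_t$ tends to $I$. The residual has the same diagonal as $P_t$, so $\liminf d_\mu(tB+I,tB)\ge\sqrt n$. As $I\in S'$, we have $d_{S'}(tB+I,tB)\le\sqrt n$. So $c\ge1$, a contradiction. ∎

**Corollary 3.** By Lemma 5, each $P\in\mathbb P^n$ has a unique sign $\chi(P)$ with $\chi(P)P\in K$. By Lemma 6, $\chi$ is a homomorphism. For $n\ge3$ we have $\sum_P\operatorname{sgn}(P)P=0$, while $K\cap(-K)=\{0\}$. So $\chi$ is not the sign character, and $\chi\equiv1$. Thus $\mathbb W^n\subseteq M$. The bound follows from (3) and $\mu\ge\mu(I)$. ∎

## C Proof of Theorem 3

Under the stated inclusions, $\hat d_S=c\,\hat d_H$. Lemmas 8–10 of [1] show that $\hat d_H$ is a pseudometric for every contractive group $H$ of permutation matrices.

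Conversely, let $\hat d_S$ be a pseudometric. Fix points $x,y\in\tilde\Omega$ at distance $\delta>0$. For $X\subseteq[n]$, let $\psi_X$ send $X$ to $x$ and all other nodes to $y$. Graphs with attributes $\psi_\emptyset$ show that $d_S$ is a pseudometric. Let $c$ and $G$ be as in Theorem 1, with $G$ given by (5).

For $g\in G$ and rigid $T$, the solutions $P\in S$ of $TP=Pg^{-1}Tg$ are the elements of $S\cap\mathbb Rg$. By compactness,

$$f_g(X,Y):=\lim_{t\to\infty}\hat d_S\big((tT,\psi_X),(tg^{-1}Tg,\psi_Y)\big)=\min_{P\in S\cap\mathbb Rg}\operatorname{tr}(P^\top D_{\psi_X,\psi_Y}).$$

This does not depend on $T$, and $g^{-1}Tg$ is rigid too. Hence

$$f_g\ge0,\qquad f_g(\emptyset,\emptyset)=0,\qquad f_{gh}(X,Z)\le f_g(X,Y)+f_h(Y,Z).$$

It follows that $f_g(X,\emptyset)$ and $f_g(\emptyset,X)$ do not depend on $g$. Since $f_I([n],\emptyset)\ge0$, no negative multiple of $I$ lies in $S$. So $cI\in S$, and

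$$f_g(X,\emptyset)=f_g(\emptyset,X)=c\delta|X|.\tag{10}$$

Taking $X=[n]$ shows that every element of $S$ has a positive entry sum. The inclusions of the theorem thus hold for $H=\{h\in G:\mathbf 1^\top h\mathbf 1>0\}$.

Let $h\in H$. As $f_h\ge0$, the minimum defining $f_h$ is attained at $ch$. By (10), all row and column sums of $h$ equal $1$, and so

$$f_h(X,Y)=c\delta\big(|X|+|Y|-2\,\mathbf 1_X^\top h\mathbf 1_Y\big).$$

The inequality $f_h(\emptyset,Y)\le f_I(\emptyset,X)+f_h(X,Y)$ now reads $\mathbf 1_X^\top h\mathbf 1_Y\le|X|$. With $X=\{u\}$ and $Y=[n]\setminus\{v\}$, this says $h_{uv}\ge0$.

So $h$ is doubly stochastic and $|\det h|=1$. By Hadamard's inequality, each row has Euclidean norm $1$, so $h$ is a permutation matrix. Therefore $H=G\cap\mathbb P^n$, which is an isometric group. ∎

## D Proof of Theorem 4

### D.1 Normalization

Fix $n$ divisible by $8$. By Theorem 1, after rescaling the norm, $d_{S_n}=d_G$ for the isometric group (5). Isomorphism invariance gives $\mathbb P^n\subseteq G$.

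All our inputs will have zero row and column sums. For such inputs we may assume $G\subseteq\mathbb O^n$. Indeed, the Haar average $\Sigma=\int_Gg^\top g\,dg$ commutes with $\mathbb P^n$, so it is a combination of $I$ and $\mathbf 1\mathbf 1^\top$. Hence $\Sigma^{1/2}$ commutes with permutation matrices and with our inputs. Replacing $G$ by $\Sigma^{1/2}G\Sigma^{-1/2}$, and the norm by $X\mapsto\|\Sigma^{-1/2}X\Sigma^{1/2}\|$, leaves their distances unchanged.

Let $L=\mathbf 1^\perp$ if this subspace is $G$-invariant, and $L=\mathbb R^n$ otherwise. The only nontrivial complex subspaces invariant under $\mathbb P^n$ are $\mathbb C\mathbf 1$ and its orthogonal complement. So $G$ acts absolutely irreducibly on $L$. Consequently, $G\times G$ acts irreducibly by $X\mapsto gXh^\top$ on the matrices *supported on* $L$, meaning those whose rows and columns lie in $L$.

By John's theorem [12], the unit ball of a norm in dimension $D$ contains a unique ellipsoid of maximal volume, and lies within $\sqrt D$ times that ellipsoid. In our case the ellipsoid is invariant, so by irreducibility it is a Frobenius ball. Thus, for some $\kappa>0$,

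$$\kappa\|X\|_F\le\|X\|\le n\kappa\|X\|_F\qquad(X\text{ supported on }L).\tag{11}$$

Let $u_p=(e_{2p-1}-e_{2p})/\sqrt2$ for $p\le n/2$, and let $U\subseteq\mathbf 1^\perp$ be their span. From now on, an *entry* of $Z$ means a number $Z_{pq}=u_p^\top Zu_q$. A matrix supported on $U$ with integer entries is rational in the standard basis, and has zero row and column sums. Every signed permutation of the $u_p$ is the restriction to $U$ of a permutation matrix.

For $0\le k\le n/8$, put

$$\Pi_k=\sum_{p\le4k}u_pu_p^\top,\qquad\varphi(k)=\|\Pi_k\|=d_G(\Pi_k,0).$$

**Lemma 9.** *Suppose $Z$ has $4k$ entries, in distinct rows and distinct columns, whose mean absolute value is at least $x$. Then $\|Z\|\ge x\varphi(k)$. In particular, $\varphi$ is nondecreasing.*

*Proof.* Multiplying by elements of $G$ and averaging do not increase the norm. The orthogonal projection onto $U$ is $(I-\pi)/2$, where $\pi$ swaps $2p-1$ and $2p$ for every $p$. So we may replace $Z$ by its compression to $U$.

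Multiply by signed permutations to make the chosen entries nonnegative and move them to the first $4k$ diagonal positions. Averaging over conjugation by diagonal sign matrices removes the off-diagonal entries. Averaging with a sign change of the remaining rows removes the other diagonal entries. Finally, averaging over conjugation by permutations of the first $4k$ coordinates gives $x'\Pi_k$ with $x'\ge x$. ∎

### D.2 Encoding Systems of Terms

A *system* is a list of at most $n/8$ *terms* $\alpha-\beta z_j\bar z_{j'}$. Here $j\ne j'$, and $\alpha,\beta$ are Gaussian integers of modulus at most $2$. The variables range over the unit circle in a *complex* system, and over $\{\pm1\}$ in a *real* one. The *size* of a complex number $w$ is $\max\{|\operatorname{Re}w|,|\operatorname{Im}w|\}$.

**Lemma 10.** *Given a system and $\varepsilon\in(0,1)$, one can construct in time $\operatorname{poly}(n,1/\varepsilon)$ matrices $A,B$, independent of $G$ and of the norm, with the following properties.*

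*(a) Suppose an assignment by fourth roots of unity puts $k$ terms in $\{\pm x,\pm\mathrm ix\}$, where $x>0$, and makes the other terms zero. Then $d_G(A,B)\le x\varphi(k)$.*

*(b) Suppose every assignment has at least $k$ terms of size at least $x$. Then $d_G(A,B)\ge(x-\varepsilon)\varphi(k)$.*

*Proof.* Call the plane spanned by $u_{2a-1},u_{2a}$ *cell* $a$. Give each term two cells of its own, labeled by its two variables. Only these cells are used below. Identify $\xi+\mathrm i\xi'$ with the block $\left(\begin{smallmatrix}\xi&-\xi'\\\xi'&\xi\end{smallmatrix}\right)$, so that transposition is complex conjugation. Define four matrices supported on the cells, with all blocks zero except as stated or as required by skew-symmetry.

- $\Lambda$ is diagonal. Its block at cell $a$ is $\operatorname{diag}(2a,2a)$ for a complex system and $\operatorname{diag}(2a,2a+1)$ for a real one.
- $N$ is skew-symmetric. Its diagonal blocks are $\mathrm i$, and its block $(a,b)$ is $1$ when $a<b$ have the same label.
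- $E$ and $F$ are skew-symmetric. If the term $\alpha-\beta z_j\bar z_{j'}$ has cells $a,b$, labeled $j,j'$, then their blocks $(a,b)$ are $\alpha$ and $\beta$ respectively.

For an integer $t$, set

$$A=t^2\Lambda+tN+E,\qquad B=t^2\Lambda+tN+F.$$

(a) Some permutation matrix $\pi$ acts on each cell labeled $j$ as $z_j$. It commutes with $\Lambda$ and $N$, so $A-\pi B\pi^\top=E-\pi F\pi^\top$. This matrix is supported on $U$. It has $4k$ entries $\pm x$ in distinct rows and columns, and no other nonzero entries. Its norm is therefore $x\varphi(k)$.

(b) Here $O(\cdot)$ denotes a bound in Frobenius norm, up to a fixed polynomial in $n$. Let $g\in G$ be optimal and let $Z=A-gBg^\top$. Then $Z$ is supported on $L$, and $\|Z\|=d_G(A,B)\le\|E-F\|$. By (11), $Z=O(1)$.

The symmetric part of $Z$ is $t^2(\Lambda-g\Lambda g^\top)$, so $\Lambda g-g\Lambda=O(t^{-2})$. Distinct eigenvalues of $\Lambda$ differ by at least $1$. Hence $g$ is within $O(t^{-2})$ of its block-diagonal part with respect to the eigenspaces of $\Lambda$. The blockwise polar factor $g_0$ of that part is a nearest orthogonal matrix to it, so $g-g_0=O(t^{-2})$. The matrix $g_0$ acts on each cell $a$ by an orthogonal block $g_a$, which is diagonal if the system is real.

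The skew-symmetric part of $Z$ is thus

$$Z^-=t(N-g_0Ng_0^\top)+E-g_0Fg_0^\top+O(1/t).\tag{12}$$

So $N-g_0Ng_0^\top=O(1/t)$. If $g_a$ were a reflection, block $(a,a)$ of this difference would be $2\mathrm i$. For $t$ above a fixed polynomial in $n$, every $g_a$ is therefore a unit complex number, and it is $\pm1$ if the system is real. The off-diagonal blocks give $g_a-g_b=O(1/t)$ whenever $a,b$ have the same label. Define an assignment by $z_j=g_a$, for any one cell $a$ labeled $j$.

The two cells $a,b$ of a term have different labels, so block $(a,b)$ of $N-g_0Ng_0^\top$ is zero. By (12), block $(a,b)$ of $Z^-$ equals the value of the term, up to $O(1/t)$. Choose $t=\operatorname{poly}(n,1/\varepsilon)$ so that this error is at most $\varepsilon$.

If the term has size at least $x$, this block has two positions $(p,q)$, in distinct rows and columns, with $|Z_{pq}-Z_{qp}|\ge2(x-\varepsilon)$. With their transposes, they give four entries of $Z$ of mean absolute value at least $x-\varepsilon$. Different terms use different cells, so Lemma 9 applies. ∎

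### D.3 The Reduction

Suppose the algorithm in Theorem 4 exists. We use it to decide whether a graph $\Gamma$, with $s$ vertices and at least one edge, is 4-colorable. This problem is NP-complete, as one sees by adding a universal vertex to an instance of 3-colorability [13].

Unweighted Max-Cut is NP-complete as well [13]. So we can compute a graph $\Gamma'$ and an integer $0\le b\le|E(\Gamma')|$ such that $\Gamma$ is 4-colorable exactly when some cut of $\Gamma'$ leaves at most $b$ edges uncut. Put

$$h=2|E(\Gamma)|,\qquad k_0=b+1,\qquad n=8\big(k_0h+|E(\Gamma')|\big),$$

$$\eta=\frac1{4s},\qquad\zeta=\frac{\eta}{8k_0h},\qquad\varepsilon=\frac\zeta{10}.$$

Use the algorithm to estimate $\varphi(k)$ for $k_0\le k\le k_0h$, with relative error $\zeta/100$. Either we find $k\in[k_0,k_0h)$ with $\varphi(k+1)\ge(1+\zeta)\varphi(k)$, or we certify that $\varphi(k+1)\le(1+2\zeta)\varphi(k)$ for all such $k$.

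*Case 1: we find such a $k$.* Take the real system with a term $1+z_jz_{j'}$ for each edge $jj'$ of $\Gamma'$, together with $k-b$ constant terms equal to $2$. Put $\tau=2\varphi(k)$.

If $\Gamma$ is 4-colorable, some assignment has at most $k$ nonzero terms, all equal to $2$. Lemmas 9 and 10 give $d_G(A,B)\le\tau$. Otherwise, every assignment has at least $k+1$ such terms, and

$$d_G(A,B)\ge(2-\varepsilon)\varphi(k+1)\ge(1+\zeta/2)\tau.$$

*Case 2: we certify slow growth.* Then $\tau:=\varphi(k_0h)\le e^{\eta/4}\varphi(k_0)\le(1+\eta/2)\varphi(k_0)$. Take the complex system that has, for each edge $jj'$ of $\Gamma$, a new variable $y$ and $k_0$ copies of each of the terms

$$1+\mathrm i-z_j\bar y,\qquad1+\mathrm i+\mathrm i\,y\bar z_{j'}.$$

If $\Gamma$ is 4-colorable, use the fourth roots of unity as colors. On each edge, $z_j\bar z_{j'}\in\{\mathrm i,-1,-\mathrm i\}$. So we can choose $y$ with $z_j\bar y\in\{1,\mathrm i\}$ and $y\bar z_{j'}\in\{\mathrm i,-1\}$. Every term then equals $1$ or $\mathrm i$, and $d_G(A,B)\le\tau$.

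Conversely, suppose some assignment gives all terms size at most $1+\eta$. If $1+\mathrm i-e^{\mathrm i\theta}$ has size at most $1+\eta$, then $\cos\theta,\sin\theta\ge-\eta$. So $\theta$ lies within $\pi\eta/2$ of $[0,\pi/2]$, modulo $2\pi$. On each edge, the argument of $z_j\bar z_{j'}$ therefore lies within $\pi\eta$ of $[\pi/2,3\pi/2]$. Adjacent vertices are thus at angular distance at least $\pi/2-\pi/(4s)$.

The arguments of the $s$ vertices, taken modulo $\pi/2$, leave a gap of length at least $\pi/(2s)$. Hence the $z_j$ lie in four arcs of length at most $\pi/2-\pi/(2s)$, and these arcs give a proper 4-coloring.

So if $\Gamma$ is not 4-colorable, every assignment has $k_0$ terms of size at least $1+\eta$. Lemma 10 gives

$$d_G(A,B)\ge(1+\eta-\varepsilon)\varphi(k_0)\ge(1+\zeta/2)\tau.$$

In both cases, estimating $d_G(A,B)$ and $\tau$ with relative error $\zeta/100$ decides whether $\Gamma$ is 4-colorable. Since $n$ and $1/\zeta$ are polynomial in the size of $\Gamma$, this implies $\mathrm P=\mathrm{NP}$. ∎
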